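# Frequency Estimation in Randomly Ordered Packet Streams: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Demaine, López-Ortiz, and Munro showed that $m$ counters suffice to rank the popular categories in a uniformly permuted stream of known length $n$. With high probability, their ranking is accurate within any fixed factor $\alpha>1$, down to relative frequency $O((\log n)/\sqrt{mn})$. We give a short, self-contained proof for the same algorithm, threshold, and guarantee. The main observation is that the algorithm keeps only the best count of each category, so it does not matter that most counts are accurate. An averaging argument then replaces both lower-tail bounds of the original proof, and a single application of the binomial theorem rules out overestimates. We also include a compact proof of their deterministic $1/(m+1)$ guarantee. That proof uses known ideas, and we do not claim it as a simplification.

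## 1 Introduction

**Problem.** A stream of $n$ packets passes a device that can count only $m$ categories at a time. After one pass, the device must name the most frequent categories. Demaine, López-Ortiz, and Munro [5] give two guarantees. In arbitrary order, one can retain every category of relative frequency above $1/(m+1)$. In random order, the threshold is $O((\log n)/\sqrt{mn})$, and one can also rank the categories approximately.

The first guarantee turned out to be a rediscovery of a theorem of Misra and Gries [10]. We therefore take the second, Theorem 4 of [5], as the main theorem to be reproved.

**Application.** The motivating device in [5] is a backbone router, and a category might be a destination address. Its fast memory is tiny compared with the traffic. When $n$ is much larger than $m\log^2 n$, the random-order threshold is far below the worst-case one.

**Our results.** The random-order algorithm cuts the stream into rounds and counts the first $m$ categories of each round. The proof in [5] invokes Chernoff bounds three times: for the number of rounds that sample a category, and for the lower and upper tails of its count. It treats rare categories by a separate comparison. Finally, it transfers the analysis from independent trials to permutations by citing a result on sampling without replacement.

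We replace the first two invocations by averaging. We prove the third directly for permutations, in a form that covers rare and common categories together. The comparison and the transfer are then unnecessary, and no concentration theorem is quoted. Specifically, we prove the following.

1. For uniformly random order and known $n\ge m$ [Section 4]:
   - (a) The ranking theorem [5, Theorem 4], with an explicit constant.
   - (b) The corresponding guarantee for Algorithm PROBABILISTIC-INPLACE, which uses no external storage.
   - (c) Both guarantees without the tacit assumption in [5] that the round length is an integer dividing $n$, at the cost of a larger constant.
2. For arbitrary order [Section 3]: the $1/(m+1)$ guarantee, with constant worst-case time per packet given constant-time lookup. This is included for completeness and is not used in Section 4.

We do not revisit the lower bounds of [5], its discussion of unknown $n$, or its constant-time variant PROBABILISTIC-INPLACE′.

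**Related work.** The deterministic guarantee already has a one-sentence proof [7, 10]: one can discard $m+1$ packets of distinct categories at most $n/(m+1)$ times, so any category with more packets than that survives. We do not improve on this. Section 3 uses the Space-Saving argument of Metwally, Agrawal, and El Abbadi [9], whose algorithm is equivalent to that of Misra and Gries [1]. It implements that argument with a sorted-array technique familiar from dynamic Huffman coding [8].

For the ranking theorem, the original proof is the only one we know. Ben Basat et al. [2] analyze another top-$k$ algorithm on independent Zipf samples. Braverman, Garg, and Woodruff [3] and Velusamy and Yu [12] find $\ell_2$ heavy hitters in random and partially random orders. These works concern different algorithms and guarantees.

Our Lemma 2 is a classical tail bound that goes back to Hoeffding [6]. Its proof follows Chvátal [4]; see also Mulzer [11]. Averaging is of course standard too. Our contribution is its use in Lemma 1, which handles being sampled and being counted well in a single step.

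## 2 Model

This section fixes the resources, the inputs, and the meaning of an approximate ranking, following [5].

### 2.1 Computation and Storage

An algorithm makes one pass with $m$ counters, where $1\le m\le n$ and $n\geq 2$. It can hold $m$ category names and $O(m)$ pointers, and it can look up a held name in constant time. In Section 4.2 it may also write records to external storage and read them after the stream ends.

### 2.2 Traffic

The input is a fixed collection of $n$ packets. A category $x$ has $np_x\ge1$ packets, called its *copies*, and $p_x$ is its *relative frequency*. In the *worst-case model* the packets arrive in any order. In the *stochastic model* all $n!$ orders are equally likely. The frequencies are arbitrary in both models.

### 2.3 Guarantees

Let $\alpha>1$. A list of $h$ categories is an *$\alpha$-approximate top-$h$ list* if we can assign every category a perturbed frequency $\tilde p_x\in[p_x/\alpha,\ \alpha p_x]$ so that the list consists of $h$ categories with the largest $\tilde p_x$, in nonincreasing order.

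## 3 Worst-Case Streams

We use slots $1,\dots,m+1$ with weights $w_1\ge\dots\ge w_{m+1}$. Each of the first $m$ slots holds at most one category. All other categories are regarded as lying in slot $m+1$, which stores no names. A *run* is a maximal interval of slots of equal weight.

**Algorithm SORTED-SLOTS**

1. Start with all weights zero and no category held.
2. For each packet, say of category $x$:
   - (a) Let $u$ be the slot of $x$, and let $v$ be the first slot of the run containing $u$.
   - (b) If $v<u$, move $x$ to slot $v$, and move the former occupant of $v$, if any, to slot $u$.
   - (c) Increment $w_v$.
3. Return the categories held.

**Theorem 1** ([5, Theorems 1 and 2], with a different implementation) *On every stream, Algorithm* SORTED-SLOTS *returns at most $m$ categories, among them all those with more than $n/(m+1)$ copies. Given constant-time lookup, it needs $m$ counters, $O(m)$ pointers, and $O(1)$ worst-case time per packet.*

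**Proof.** The weights stay sorted because $v$ is first in its run. No category has ever been seen more times than the weight of its current slot: Step (b) moves categories between equal weights, and Step (c) accounts for the new copy of $x$. The final weights sum to $n$, so a category in slot $m+1$ has at most $w_{m+1}\le n/(m+1)$ copies.

For the implementation, the counters are the $m$ differences $w_j-w_{j+1}$, of which each packet changes at most two. The slots of a run point to a shared cell containing the index of its first slot. When $v$ leaves its run, we advance that cell, or release it if the run is now empty. Slot $v$ then copies the pointer of slot $v-1$ if $v>1$ and their weights now agree. Otherwise it takes a free cell and writes $v$ there. At most $m+1$ cells are in use. □

## 4 Randomly Ordered Streams

This section proves the main theorem. We work in the stochastic model throughout.

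### 4.1 Overview

A category is judged by its best round. To avoid an underestimate, it need only appear early in one round where its count is nearly average or better. Such rounds always contain a constant fraction of its copies, however the packets are distributed among the rounds. Each of those copies has a chance of arriving early, and one success is enough. Only overestimates require a tail bound.

### 4.2 Algorithm with External Storage

The algorithm is that of [5].

**Algorithm PROBABILISTIC**

1. Cut the stream into rounds of $r$ packets.
2. In each round, count the occurrences of the first $m$ distinct categories. Write a record of each such category and its count.
3. Let the *score* $S_x$ be the largest count recorded for $x$, or zero if there is none.
4. Return the $k$ recorded categories of highest score (all of them, if there are fewer), in nonincreasing order of score. Break ties in favor of the earlier record.

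If $x$ occurs among the first $m$ packets of a round, then all its copies in that round are counted. Fix $\alpha>1$, and write
$$\delta=1-1/\alpha,\qquad \mu_x=rp_x .$$
Thus $\mu_x$ is the expected number of copies of $x$ in a round.

**Lemma 1** *If $r=\sqrt{mn}$ is an integer dividing $n$, then $\Pr\{S_x<\mu_x/\alpha\}\le e^{-\delta\mu_x}$ for every category $x$.*

**Proof.** Condition on the set of packets in each round. The orders inside the rounds remain uniform and independent. Let $X_j$ be the number of copies of $x$ in round $j$, and call the round *dense* if $X_j\ge\mu_x/\alpha$. The other rounds together hold at most $(n/r)\mu_x/\alpha=np_x/\alpha$ copies. Hence the dense rounds hold $D\ge\delta np_x$ copies.

If $S_x<\mu_x/\alpha$, then $x$ is absent from the first $m$ packets of every dense round. Until $x$ appears in round $j$, each successive packet is a copy of $x$ with probability at least $X_j/r$. The event therefore has probability at most
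$$\prod_{j\text{ dense}}(1-X_j/r)^m\ \le\ e^{-mD/r}. \tag{1}$$
Since $mn=r^2$, we have $mD/r\ge\delta\mu_x$. □

**Lemma 2** *Let $X$ be the number of copies of $x$ in a fixed set of $\ell$ positions. If $a\ge\alpha\ell p_x$, then $\Pr\{X\ge a\}\le e^{-\delta^2a/2}$.*

**Proof.** Any $h$ given copies all land in these positions with probability $\frac{\ell}{n}\cdot\frac{\ell-1}{n-1}\cdots\frac{\ell-h+1}{n-h+1}\le(\ell/n)^h$. By the binomial theorem,
$$\mathbf E[\alpha^X]=\sum_h(\alpha-1)^h\,\mathbf E\binom Xh\ \le\ \sum_h\binom{np_x}{h}\Big(\frac{(\alpha-1)\ell}{n}\Big)^h\ \le\ e^{(\alpha-1)\ell p_x}\ \le\ e^{\delta a}.$$
Markov's inequality gives $\Pr\{X\ge a\}\le e^{(\delta-\ln\alpha)a}$, and $\ln\alpha=-\ln(1-\delta)\ge\delta+\delta^2/2$. □

**Theorem 2** ([5, Theorem 4]) *Fix $\alpha>1$, $i>0$, and $c\ge2\alpha(i+3)/\delta^2$. Suppose that $r=\sqrt{mn}$ is an integer dividing $n$. Let $t$ be the number of categories with $p_x\ge\tau=(c\ln n)/\sqrt{mn}$. In the stochastic model, with probability at least $1-n^{-i}$, the first $\min\{k,t\}$ categories returned by Algorithm* PROBABILISTIC *form an $\alpha$-approximate top-$\min\{k,t\}$ list. For each of them, $S_x/r$ is within a factor $\alpha$ of $p_x$.*

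**Proof.** Put $L=r\tau$, so that $p_x\ge\tau$ means $\mu_x\ge L$. Consider the two statements

- (A) $S_x\ge\mu_x/\alpha$ for every $x$ with $\mu_x\ge L$;
- (B) $S_x<\max\{\alpha\mu_x,\ L/\alpha\}$ for every $x$.

For (A), apply Lemma 1. For (B), apply Lemma 2 to each category and each round, with $a=\max\{\alpha\mu_x,L/\alpha\}$. There are at most $n$ categories and $n$ rounds, and $L=c\ln n$. So both statements hold except with probability at most
$$ne^{-\delta L}+n^2e^{-\delta^2L/(2\alpha)}\ \le\ 2n^{-i-1}\ \le\ n^{-i}. \tag{2}$$

Assume (A) and (B), and call $x$ a *leader* if $S_x\ge L/\alpha$. By (A), all $t$ categories with $\mu_x\ge L$ are leaders. Every leader has $S_x<\alpha\mu_x$ by (B). It also has $S_x\ge\mu_x/\alpha$, by (A) if $\mu_x\ge L$ and by the definition of a leader otherwise.

We may therefore take $\tilde p_x=S_x/r$ for the leaders, and $\tilde p_x=p_x/\alpha$ for the rest. The former values are at least $\tau/\alpha$, and the latter are smaller. Thus sorting by $\tilde p$ and sorting by score both put the leaders first, in the same order. There are at least $t$ leaders, so the theorem follows. □

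This completes the proof of the main theorem in the setting of [5]. The next two subsections extend it.

### 4.3 Algorithm without External Storage

Let $m$ be even. The in-place algorithm of [5] reserves half the counters for earlier records. As above, a category recorded twice keeps only its better record.

**Algorithm PROBABILISTIC-INPLACE**

1. In each round, count the first $m/2$ distinct categories.
2. After the round, pool the new and the reserved records. Keep the best record of each category, and reserve the best $m/2$ of these. Earlier records win ties.
3. At the end, return the reserved categories in order.

**Theorem 3** ([5, Theorem 5], for this algorithm) *For even $m$, Theorem 2 holds for Algorithm* PROBABILISTIC-INPLACE *with $k=m/2$, and with $m/2$ in place of $m$ in the definitions of $r$ and $\tau$.*

**Proof.** Compare with Algorithm PROBABILISTIC using $m/2$ counters, which creates the same records. The in-place algorithm drops a record only if it is beaten by a record of the same category, or by records of $k$ other categories. Neither happens to the best record of a category that PROBABILISTIC returns, so all those records survive. At most $k$ records are kept, one per category, so the two outputs coincide. □

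### 4.4 Streams of Arbitrary Known Length

It remains to remove the divisibility assumption. We round $r$ up and allow the final round to be short.

**Theorem 4** *Theorems 2 and 3 hold without their integrality and divisibility assumption, provided $r$ is rounded up to an integer and $c\ge36\alpha(i+4)/\delta^3$.*

**Proof.** The proof of Theorem 3 is unaffected, so we consider Theorem 2. Let $r=\lceil\sqrt{mn}\,\rceil$, and write $n=qr+s$ with $0\le s<r$. We have $m\le r\le n$, $q\ge n/(2r)$, and $r\le2\sqrt{mn}$. Hence $mq/r\ge1/8$.

Only Lemma 1 needs attention. Let $Y$ count the copies of $x$ in the last $s$ positions. Apply Lemma 2 with $1+\delta/2$ in place of $\alpha$ and with $a=sp_x+\delta\mu_x/2$. Since $1-1/(1+\delta/2)\ge\delta/3$, we obtain
$$\Pr\{Y\ge sp_x+\delta\mu_x/2\}\le e^{-\delta^3\mu_x/36}.$$

Now condition on the packets in each round, which determines $Y$. Outside the event just bounded, the dense full rounds hold
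$$D\ \ge\ np_x-Y-q\mu_x/\alpha\ \ge\ \delta q\mu_x-\delta\mu_x/2\ \ge\ \delta q\mu_x/2$$
copies. For these rounds, the bound (1) is at most $e^{-\delta\mu_x/16}$. Altogether,
$$\Pr\{S_x<\mu_x/\alpha\}\le2e^{-\delta^3\mu_x/36}.$$

Since $L=r\tau\ge c\ln n$, the failure probability (2) becomes
$$2ne^{-\delta^3L/36}+n^2e^{-\delta^2L/(2\alpha)}\ \le\ 3n^{-i-2}\ \le\ n^{-i}.$$
The deduction from (A) and (B) is unchanged. □

## 5 Conclusion

The proof separates two uses of random order. Lemma 1 needs only that each round is shuffled independently, and it holds even if an adversary assigns the packets to rounds. The use of Lemma 2 needs only that this assignment is random, and the order inside each round is irrelevant to it. For the oblivious-adversary question raised in [5], this identifies bursts as an obstacle to ranking by the best round. A category that fills one round and appears nowhere else receives score $r$, although its average count is only $r^2/n=m$.
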